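# Minimax Target Populations for Quantile Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of floods, heat or pollution often ask how an exposure moves a high quantile of an outcome. When the exposure groups overlap poorly, overlap weights are recommended because they minimize the variance of a weighted average effect. We ask which weights play this role for the weighted quantile treatment effect (WQTE), and answer by minimizing its worst-case efficiency bound over all target populations. Overlap weights are minimax at the median, and at every level $\tau$ if the effect is a constant shift. Without that restriction, the minimax population at high quantiles is an explicit mixture of the overlap population and a matching population, and the share of the former is proportional to $1-\tau$. For the variance conditional on the covariates, we solve the problem at every $\tau$ and for any number $J$ of exposure levels. As $\tau\to1$, overlap weights can lose a factor of $J$. In contrast, for a binary exposure and any propensity score distribution, suitably centred matching weights come within 6% of the minimax variance at the 95% quantile.

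**Keywords:** weighted quantile treatment effect, overlap weights, matching weights, propensity score, minimax variance

## 1 Introduction

Regulatory limits for a contaminant concern its rare high concentrations, so the effect of an exposure on a high quantile can matter more than its effect on the mean. Such effects are hard to estimate from observational data. Few observations exceed the quantile, and some of them may receive a large weight because their exposure was unlikely given their covariates.

For average effects, a standard remedy is to change the target population. Crump et al. (2006, 2009) found the population in which the average effect is estimated most precisely. Under homoscedasticity, it tilts the covariate distribution by $e(1-e)$, where $e$ is the propensity score (PS). Li et al. (2018) developed the corresponding overlap weights, and Li and Li (2019) extended them to several exposure levels. Related optimality results cover policy learning (Kallus, 2021), continuous exposures (Yu, 2026) and calibration weights (Wang, 2026). All of these concern means. Matching weights, which tilt by $\min(e,1-e)$, were introduced as an analogue of pair matching (Li and Greene, 2013; Yoshida et al., 2017). They are usually regarded as a close substitute for overlap weights (Matsouaka and Zhou, 2020).

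Work on quantile treatment effects has mostly kept the population fixed. This includes efficient estimation (Firpo, 2007), extremal quantiles (Zhang, 2018) and estimation without strict overlap (Avella-Medina et al., 2025). Sun et al. (2021) allowed it to vary. They defined the WQTE and, motivated by the theory for means, applied overlap weights at the 95% and 99% quantiles. To our knowledge, it has not been asked whether these weights remain the right ones there. The theory for means does not settle the matter. The relevant variance is that of an exceedance indicator, which is typically heteroscedastic, and its threshold moves when the population changes.

In this article, we choose the population that minimizes the worst-case asymptotic variance, in the spirit of Huber (1964). The answer depends on the quantile level, and moves from overlap weights at the median to matching weights in the tail. The optimal matching weights are centred at the PS value $c$ for which $\Pr(e>c)$ equals the proportion exposed, which need not be $1/2$. We obtain the minimax population and risk in closed form at high quantiles. For the conditional variance, which is the criterion used for means, we obtain all minimax populations at every level. We also show that knowing the outcome distribution gives no first-order worst-case advantage over matching weights in the tail.

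Section 2 treats a binary exposure, and Section 3 treats categorical and binned continuous exposures. Section 4 gives numerical values and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Main assumptions

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X$, exposure $Z\in\{0,1\}$ and potential outcomes $Y(0),Y(1)$. Write $e=e_1=\Pr(Z=1\mid X)$ and $e_0=1-e$.

**Assumption 1.** $Y=Y(Z)$; $(Y(0),Y(1))\perp Z\mid X$; and $0<e<1$ almost surely.

We call the law of $(X,Z)$ the *design*, and hold it fixed. Put $h=e(1-e)$ and $H=E(h)$. A target population is obtained by tilting the law of $X$ by a function in

$$\mathcal G=\{g\ge0:\ E(g)=1,\ E(g^2/h)<\infty\}.$$

Its balancing weights are $g/e_Z$. Inverse probability weights correspond to $g=1$, and overlap weights to $g_O=h/H$.

We take $\tau\in[1/2,1)$ and set $\alpha=1-\tau$. Lower quantiles are covered by changing the sign of $Y$.

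### 2.2 Variance of the WQTE

Let $F_j(y\mid x)$ and $f_j(y\mid x)$ be the conditional distribution function and density of $Y(j)$. The WQTE is $\Delta(g)=q_1-q_0$, where $E\{gF_j(q_j\mid X)\}=\tau$. Define

$$t_j=1-F_j(q_j\mid X),\qquad f_j=E\{g f_j(q_j\mid X)\}.$$

Both depend on $g$, and $E(gt_j)=\alpha$. For fixed $g$, the efficient influence function of $\Delta(g)$ is $\psi_1/f_1-\psi_0/f_0$, where

$$\psi_j=g\left[\frac{1\{Z=j\}}{e_j}\big(1\{Y>q_j\}-t_j\big)+t_j-\alpha\right]$$

(Hirano et al., 2003; Firpo, 2007). With $d_j=(t_j-\alpha)/f_j$, three variances are relevant:

$$V^c(g)=\sum_j\frac1{f_j^2}E\left\{\frac{g^2t_j(1-t_j)}{e_j}\right\},\qquad V(g)=V^c(g)+E\{g^2(d_1-d_0)^2\},$$

$$V^w(g)=\sum_j\frac1{f_j^2}E\left[\frac{g^2\{(1-2\alpha)t_j+\alpha^2\}}{e_j}\right].$$

- $V$ is the efficiency bound. It is the quantity $V_\tau$ of Sun et al. (2021).
- $V^c$ is the conditional variance, which applies when the estimand is defined on the sampled covariates. It is the analogue of the criterion of Crump et al. (2006) and Li et al. (2018).
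- $V^w$ is the sandwich variance of the difference of weighted sample quantiles computed with the true PS.

We have $V^c\le V\le V^w$, because $V^w-V=E[g^2\{(1-e)d_1+ed_0\}^2/h]$. Theorem 2 of Sun et al. (2021) assigns the variance $V$ to the weighted sample quantiles, which is correct only when this difference vanishes. We do not use that theorem.

### 2.3 Model Framework

A worst case requires a bound on the scale of the outcome. Let $\mathcal P$ be the class of outcome laws with the following property. For each $j$, the density $f_j(\cdot\mid x)$ is supported in a half-line $[y_j,\infty)$, on which it is bounded and Lipschitz uniformly in $x$, and

$$f_j(y\mid x)\ge1-F_j(y\mid x),\qquad y\ge y_j .$$

Thus the hazard rate is at least one. If $Y$ is a log-concentration, the concentration has a tail no heavier than a Pareto tail with shape one. Another positive bound on the hazard would only rescale the variances.

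On $\mathcal P$ we have $f_j\ge\alpha$ for every $g$. Define the worst-case risks

$$R(g)=\alpha^2\sup_{\mathcal P}V(g),\qquad R^c(g)=\alpha^2\sup_{\mathcal P}V^c(g).$$

A population is *minimax* for a risk if it minimizes that risk over $\mathcal G$.

**Lemma 1.** *Let $\mathcal T$ be the set of $[0,1]$-valued functions $t$ of $X$ with $E(gt)=\alpha$, and write $\bar t=(1-e)t_1+et_0$. Then*

$$R(g)=\sup_{t_0,t_1\in\mathcal T}E\left\{\frac{g^2\bar t(1-\bar t)}h\right\},\qquad R^c(g)=\sum_j\sup_{t\in\mathcal T}E\left\{\frac{g^2t(1-t)}{e_j}\right\}. \tag{1}$$

*Moreover, $V(g)\le R(g)/\min(f_0,f_1)^2$ for any outcome law with $f_0,f_1>0$, whether or not it lies in $\mathcal P$.*

### 2.4 Overlap Weighting

We first record two settings in which the result for means carries over. Neither requires homoscedasticity.

**Proposition 1.**

*(i) If $\tau=1/2$, then $g_O$ is the unique minimax population for both $R$ and $R^c$.*

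*(ii) Restrict $\mathcal P$ to laws with $F_1(y+\delta\mid x)=F_0(y\mid x)$ for some constant $\delta$. Then $g_O$ is the unique minimax population at every $\tau$, with risk $\alpha(1-\alpha)/H$.*

Part (ii) supports the recommendation of overlap weights by Sun et al. (2021) for homogeneous effects. Without homogeneity, the exceedances in each exposure group can concentrate where that group has its largest weights. For small $\alpha$, the largest weights then govern the risk.

### 2.5 Minimax Weighting

Choose $c\in(0,1)$ such that

$$\Pr(e>c)\le\Pr(Z=1)\le\Pr(e\ge c), \tag{2}$$

and define

$$m=\min\{(1-c)e,\ c(1-e)\},\qquad M=E(m),\qquad g_M=m/M .$$

We call $g_M$ the *matching population*. When $c=1/2$, it is the population of Li and Greene (2013). Since $m\le h$, we have $M\le H$. If $e$ has no atom at $c$, then

$$M=\Pr(Z=1,\,e<c)=\Pr(Z=0,\,e>c).$$

**Theorem 1.** *Suppose that $\alpha\le M/\{2\max(c,1-c)\}$. Then*

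$$g^*=(1-\theta)\,g_M+\theta\,g_O,\qquad \theta=\frac{2(1-\tau)H}{M}, \tag{3}$$

*is minimax for $R$, and*

$$\min_{g\in\mathcal G}R(g)=\frac{\alpha}{M}-\frac{\alpha^2H}{M^2}. \tag{4}$$

*In this range, $g_O$ is not minimax unless $e$ takes at most three values.*

*If $c=1/2$, then (3) and (4) hold for all $\alpha\le M/(2H)$. For larger $\alpha$, $g_O$ is minimax with risk $1/(4H)$.*

The threshold $c$ does not depend on $\tau$, and none of $c$, $M$ and $H$ involves the outcome. The weights can therefore be fixed at the design stage. The case $c=1/2$ includes every PS distribution that is symmetric about $1/2$.

### 2.6 Large Sample Properties

We now show that these variances are attained when the weights are estimated. The estimator is a cross-fitted augmented estimator of a familiar type (Díaz, 2017; Chernozhukov et al., 2018).

Split the sample into a fixed number of folds of asymptotically equal size. For unit $i$, compute $\hat g\ge0$, $\hat e_j$ and a conditional distribution function $\hat F_j$ from the folds that do not contain $i$. Set

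$$G_j(y)=\frac1n\sum_{i=1}^n\hat g(X_i)\left[\hat F_j(y\mid X_i)-\tau+\frac{1\{Z_i=j\}}{\hat e_j(X_i)}\big\{1\{Y_i\le y\}-\hat F_j(y\mid X_i)\big\}\right].$$

Let $\hat q_j=\inf\{y:G_j(y)\ge0\}$ and $\hat\Delta=\hat q_1-\hat q_0$. Write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $\delta_j=\sup_y\|\hat F_j(y\mid\cdot)-F_j(y\mid\cdot)\|$.

**Assumption 2.** The outcome law is in $\mathcal P$ and $g\in\mathcal G$. The functions $g$, $\hat g$, $1/e_j$ and $1/\hat e_j$ are positive and bounded by a constant. In each fold, $\|\hat g-g\|$, $\|\hat e_j-e_j\|$ and $\delta_j$ are $o_p(1)$, and $\delta_j\|\hat e_j-e_j\|=o_p(n^{-1/2})$.

Let $\bar g$ be the average of the fold-specific functions $\hat g$, weighted by fold size, and let $\Delta(\bar g)$ be the WQTE in the population proportional to $\bar g$. Let $\Delta_n$ be the WQTE in the population that puts mass proportional to $\hat g(X_i)$ on $X_i$.

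**Proposition 2.** *Under Assumptions 1 and 2,*

$$\sqrt n\{\hat\Delta-\Delta(\bar g)\}\xrightarrow{d}N\{0,V(g)\},\qquad \sqrt n(\hat\Delta-\Delta_n)\xrightarrow{d}N\{0,V^c(g)\}.$$

The estimand refers to the fitted population, so no rate is required of $\hat g$. For (3), it suffices to estimate $e$, $c$, $M$ and $H$ consistently.

## 3 Extension to Categorical and Continuous Exposure

### 3.1 Categorical Exposure

Let $Z$ have $J\ge2$ levels, with $e_j=\Pr(Z=j\mid X)>0$. Consider a list of pairwise comparisons in which level $j$ appears $a_j>0$ times. Summing their variances gives $V^c$ and $V^w$ as in Section 2.2, with $e_j$ replaced by

$$p_j=e_j/a_j .$$

The second formula in (1) and Proposition 2 extend with the same proofs. Put $h=(\sum_j1/p_j)^{-1}$, and define $H$, $\mathcal G$ and $g_O$ as before. For equal $a_j$, $g_O$ gives the generalized overlap weights of Li and Li (2019). The binary case is $J=2$ and $a_j=1$.

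For the conditional variance, the problem has a complete solution.

**Theorem 2.** *For every design and every $\tau\in[1/2,1)$, a minimax population for $R^c$ exists. A function $g\in\mathcal G$ is minimax if and only if there are constants $\kappa>0$ and $\lambda_j\ge0$ such that*

$$g=\min_{S\ne\emptyset}\frac{\kappa+\sum_{j\in S}\lambda_j}{\sum_{j\in S}1/p_j},\qquad E(g-\lambda_jp_j)_+=2\alpha\quad\text{for all }j, \tag{5}$$

*where $S$ ranges over sets of exposure levels.*

In (5), the set of all levels contributes an overlap term, and the singletons contribute matching terms. Together with $E(g)=1$, the conditions form $J+1$ equations in $J+1$ unknowns.

**Corollary 3.** *For a binary exposure, every minimax population for $R^c$ has the form*

$$g\propto\min\{e(1-e),\ b_1e,\ b_0(1-e)\},\qquad b_0,b_1\le1<b_0+b_1 .$$

*Overlap weights are minimax for $R^c$ if*

$$(2\tau-1)H\le\min\{(1-e)\Pr(Z=1),\ e\Pr(Z=0)\}\quad\text{almost surely}. \tag{6}$$

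*If $e$ has no atoms, condition (6) is also necessary.*

For example, with a logistic PS and a normal confounder, (6) holds only at the median.

### 3.2 High Quantiles

Let $\mu$ maximize $E(\min_j\mu_jp_j)$ over probability vectors, and let $M$ be the maximum. Define $g_M=\min_j(\mu_jp_j)/M$. For a binary exposure we may take $(\mu_0,\mu_1)=(c,1-c)$, which recovers Section 2.5.

**Theorem 4.**

*(i) For every design and every $\tau\in[1/2,1)$,*

$$\frac{\alpha(1-J\alpha)}M\le\alpha^2\sup_{\mathcal P}\inf_{g\in\mathcal G}V^c(g)\le\min_{g\in\mathcal G}R^c(g)\le\alpha^2\sup_{\mathcal P}V^w(g_M)\le\frac{\alpha(1-\alpha)}M. \tag{7}$$

*(ii) For each $g\in\mathcal G$, $R^c(g)/\alpha\to\sum_j\|g/p_j\|_\infty$ as $\tau\to1$. If $\mu$ is unique, the minimax populations for $R^c$ converge to $g_M$ in the essential supremum norm.*

*(iii) The ratio $R^c(g_O)/\min_gR^c(g)$ never exceeds $J$. As $\tau\to1$, it converges to*

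$$\frac MH\sum_j\|h/p_j\|_\infty .$$

*For equal $a_j$, the supremum of this limit over designs is $J$.*

The second term of (7) lets the analyst choose the population after being told the outcome law. The fourth term uses no outcome model at all. The two agree to first order as $\tau\to1$. Since $V^c\le V\le V^w$, we obtain a guarantee that is free of the design.

**Corollary 5.** *For a binary exposure and $\tau>1/2$, the weighted sample quantiles based on $g_M$ and the true PS satisfy*

$$\sup_{\mathcal P}V^w(g_M)\le\frac{\tau}{2\tau-1}\,\sup_{\mathcal P}\inf_{g\in\mathcal G}V(g).$$

*Part (iii) of Theorem 4 also holds with $R$ in place of $R^c$.*

The factor is $1.056$ at $\tau=0.95$ and $1.010$ at $\tau=0.99$.

### 3.3 Continuous Exposure

Sun et al. (2021) construct weights for a continuous exposure by grouping it into bins. Theorems 2 and 4 apply to comparisons between bins, with $J$ the number of bins. The possible loss from overlap weighting therefore grows as the bins are refined. We do not treat the slope of a weighted regression on the ungrouped exposure.

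## 4 Numerical Illustration

The values in this section are computed from formulas rather than simulated.

First let $e$ be uniform on $(0,1)$, as in a probit model with a standard normal linear predictor. Then $c=1/2$, $H=1/6$ and $M=1/8$. By Theorem 1, $\theta=8\alpha/3$ and the minimax risk is $8\alpha-32\alpha^2/3$ for $\alpha\le3/8$. Section S.7 shows that, for $\alpha\le0.085$,

$$R(g_M)=8\alpha-\frac{2\alpha^2}{\log2-1/2},\qquad R(g_O)=6\alpha(1-s)+3s^3, \tag{8}$$

where $s\in(0,1/2]$ solves $\alpha=3s^2/2+3(1-s)\{s+\log(1-s)\}$.

**Table 1.** Worst-case variance $R$ relative to the minimax value, for a uniform PS.

| $\tau$ | 0.5 | 0.95 | 0.99 | 0.999 | $\to1$ |
|---|---|---|---|---|---|
| Overlap share of the minimax population | 1 | 0.133 | 0.027 | 0.003 | 0 |
| Overlap weights | 1 | 1.084 | 1.222 | 1.362 | 1.5 |
| Matching weights | 1.030 | 1.002 | 1.000 | 1.000 | 1 |

Stronger confounding can widen the gap. Let $e$ take the values $\epsilon$, $1/2$ and $1-\epsilon$, with masses $r$, $1-2r$ and $r$ in the overlap population, where $\alpha\le r\le1/4$. Then $c=1/2$, and $M/H\to1-r$ as $\epsilon\to0$. In (1), take $t_1=(\alpha/r)1\{e=\epsilon\}$ and $t_0=(\alpha/r)1\{e=1-\epsilon\}$. Comparison with (4) gives

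$$\liminf_{\epsilon\to0}\frac{R(g_O)}{\min_gR(g)}\ge\frac{2(1-r)(1-\alpha/r)}{1-\alpha/(1-r)} .$$

This bound equals $9/7$ for $\tau=0.95$ and $r=1/4$. It exceeds $1.63$ for $\tau=0.99$ and $r=1/10$.

## 5 Conclusion

The best target population for a quantile effect depends on the quantile. Overlap weights are minimax at the median, and at all levels when the effect is a constant shift. When the effect may be heterogeneous and a high quantile is of interest, the mixture (3), or simply the matching weights centred by (2), gives a better worst-case guarantee.

These results have limitations. As with means, changing the population changes the estimand under heterogeneity, so the chosen population should be reported. Our risks are asymptotic variances at a fixed $\tau$, and do not describe extrapolation beyond the data. Finally, the conditional problem is solved at all levels, but for the unconditional risk $R$ with $c\ne1/2$ we have only bounds between the median and the range of Theorem 1.

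## Supplementary Materials

### S.1 Proof of Lemma 1

We use the identity

$$\frac{t_1(1-t_1)}e+\frac{t_0(1-t_0)}{1-e}+(t_1-t_0)^2=\frac{\bar t(1-\bar t)}h. \tag{9}$$

Let $f=\min(f_0,f_1)$. For fixed $t_0$ and $t_1$, $V$ is a convex function of $(1/f_0,1/f_1)\in[0,1/f]^2$. It is therefore at most its largest value at a vertex.

At $(1/f,1/f)$, the value is $f^{-2}E\{g^2\bar t(1-\bar t)/h\}$ by (9). At $(0,1/f)$, the value is

$$f^{-2}E[g^2\{t_1(1-t_1)/e+(t_1-\alpha)^2\}],$$

which is at most the previous expression with $t_0$ replaced by the constant $\alpha\in\mathcal T$. The vertex $(1/f,0)$ is symmetric, and the origin gives zero. Since $f\ge\alpha$ on $\mathcal P$, this proves "$\le$" in the formula for $R$. The same inequality for $R^c$ is immediate.

Conversely, take $t_0,t_1\in\mathcal T$. Replacing $t_j$ by $(1-\epsilon)t_j+\epsilon\alpha$ and using dominated convergence, we may assume that $\eta\le t_j\le1-\eta$ for some $\eta>0$. Let $k\ge0$ be a Lipschitz function on $[0,\infty)$ with integral one that vanishes on $[\eta,\infty)$. Give $Y(j)$ the conditional hazard

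$$1+k(y)\{-\log t_j(x)-\eta\},\qquad y\ge0 .$$

This law is in $\mathcal P$. It has $q_j=\eta$, exceedance probability $t_j$, and $f_j=E(gt_j)=\alpha$. Hence (1) holds, and the vertex bound above gives the last claim of the lemma. ∎

### S.2 Proof of Proposition 1

By the Cauchy–Schwarz inequality, $E(g^2/h)\ge1/H$, with equality only for $g=g_O$.

If $\alpha=1/2$, the suprema in (1) are attained at $t_j\equiv1/2$ and both equal $E(g^2/h)/4$. This proves (i).

Under a constant shift, $t_0=t_1=t$ and $f_0=f_1\ge\alpha$. Jensen's inequality gives

$$\alpha^2V(g_O)\le E\{g_Ot(1-t)\}/H\le\alpha(1-\alpha)/H .$$

For any $g$, the law in S.1 with $t_0=t_1\equiv\alpha$ has zero effect and gives $\alpha^2V(g)=\alpha(1-\alpha)E(g^2/h)$. This proves (ii). ∎

### S.3 Proof of Theorem 1

Set $\theta=\min(1,2\alpha H/M)$ and $\nu=\theta/(2H)$, so that $\nu M\le\alpha$. We show that the minimax risk is $\nu-\nu^2H$ in all the stated cases. Under the first condition of the theorem, $\theta\le1/2$ and $\nu=\alpha/M$.

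By (2), there is a $[0,1]$-valued function $\chi$ that equals one on $\{e<c\}$, equals zero on $\{e>c\}$, and has $E(\chi)=\Pr(Z=0)$. Then

$$E(\chi e)-E\{(1-\chi)(1-e)\}=E(\chi+e-1)=0 .$$

Since $m=(1-c)\chi e+c(1-\chi)(1-e)$, it follows that

$$E(\chi e)=E\{(1-\chi)(1-e)\}=M. \tag{10}$$

*Step 1: upper bound.* Write $g^*=(1-\theta)m/M+2\nu h$. For $t_0,t_1\in\mathcal T$, put $u_j=g^*t_j$ and $\bar u=g^*\bar t$. Then

$$\frac{m\bar u}h=\frac{mu_1}e+\frac{mu_0}{1-e}\le(1-c)u_1+cu_0,\qquad 2\nu\bar u-\frac{\bar u^2}h\le\nu^2h .$$

As $E(u_j)=\alpha$, we obtain

$$E\{\bar u(g^*-\bar u)/h\}\le(1-\theta)\alpha/M+\nu^2H=\nu-\nu^2H .$$

The last equality holds both when $\theta<1$ and when $\theta=1$. By (1), $R(g^*)\le\nu-\nu^2H$.

*Step 2: multipliers.* Fix $g\in\mathcal G$. The supremum of $E\{g^2\bar t(1-\bar t)/h\}$, as a function of the prescribed values of $E(gt_0)$ and $E(gt_1)$, is finite and concave on $[0,1]^2$. It has a supergradient $\lambda\in\mathbb R^2$ at the interior point $(\alpha,\alpha)$. Thus, for all $[0,1]$-valued $t_0$ and $t_1$,

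$$R(g)\ge L(t;\lambda):=E\{g^2\bar t(1-\bar t)/h\}-\sum_j\lambda_j\{E(gt_j)-\alpha\}. \tag{11}$$

By exchanging the exposure labels, we may assume that $c\ge1/2$.

*Step 3: the case $\lambda_1\ge\nu(2c-1)$ and $\lambda_0\ge0$.* On $\{e\le c\}$, define $t^{(1)}$ by

$$t_0=0,\qquad t_1=\frac{\nu}{2\nu(1-e)+\lambda_1}.$$

Here $t_1\le1$ because $\lambda_1\ge\nu(2e-1)$, and $0<\bar t\le1/2$. Expanding the square verifies the identity

$$\frac{g^2\bar t(1-\bar t)}h-\lambda_1gt_1=\nu g-\nu^2h-\nu\lambda_1e+\frac{\bar t(1-\bar t)}h(g-2\nu h-\lambda_1e)^2. \tag{12}$$

On $\{e\ge c\}$, define $t^{(0)}$ by $t_1=0$ and $t_0=\nu/(2\nu e+\lambda_0)\le1$. The same identity holds with $\lambda_0t_0$ in place of $\lambda_1t_1$, and $\lambda_0(1-e)$ in place of $\lambda_1e$.

Take $t=\chi t^{(1)}+(1-\chi)t^{(0)}$. The integrand of $L$ is concave in $t$, so (10) and (12) give

$$L(t;\lambda)\ge\nu-\nu^2H+(\alpha-\nu M)(\lambda_0+\lambda_1)\ge\nu-\nu^2H. \tag{13}$$

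*Step 4: other multipliers, when $\alpha\le M/(2c)$.* Now $2c\nu\le1$ and $\nu H\ge\alpha$. Suppose that $\lambda_1<\nu(2c-1)$, and take $t_1\equiv1$ and $t_0\equiv\alpha$. Then $\bar t(1-\bar t)/h\ge1-\alpha$. Since $E(g^2)\ge1$, (11) yields

$$R(g)\ge(1-\alpha)(1-\lambda_1)>(1-\alpha)\nu\ge\nu-\nu^2H .$$

If $\lambda_0<0$, the symmetric choice gives $R(g)>1-\alpha\ge(1-\alpha)\nu$, with the same conclusion. This proves (3) and (4) under the first condition.

The inequalities in this step are strict, so a minimax $g$ must fall under Step 3. By (12), it equals $2\nu h+\lambda_1e$ on $\{e<c\}$ and $2\nu h+\lambda_0(1-e)$ on $\{e>c\}$. Because $2\nu<1/H$, the choice $g=h/H$ forces $e$ to be constant on each of these two sets.

*Step 5: other multipliers, when $c=1/2$.* Step 3 covers $\lambda_0,\lambda_1\ge0$. If $\lambda_0+\lambda_1\le0$, take $t_0=t_1\equiv1/2$. This gives $R(g)\ge E(g^2/h)/4\ge1/(4H)\ge\nu-\nu^2H$.

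By symmetry, it remains to treat $\lambda_1<0<\lambda_0$. Let $t$ be the choice of Step 3 for the multipliers $(\lambda_0,0)$, and set

$$t_0'=\min(t_0,1/2),\qquad t_1'=\max(t_1,1/2).$$

Since $\bar t\le1/2$, we have $\bar t\le\bar t'\le1/2$. Also $t_0'\le t_0$ and $E(gt_1')\ge\alpha$. Therefore

$$L(t';\lambda)\ge L\{t';(\lambda_0,0)\}\ge L\{t;(\lambda_0,0)\}\ge\nu-\nu^2H$$

by (13). ∎

### S.4 Proof of Proposition 2

Fix $j$, and let $P_n$ denote the empirical measure. Let $\hat\phi_y$ be the summand of $G_j(y)$, and let $\phi_y$ be the same expression with $g$, $e_j$ and $F_j$ in place of their estimates. Note that $\phi_{q_j}=-\psi_j$.

Condition on the training data for one fold. Then

$$P\hat\phi_y=P\big[\hat g\{F_j(y\mid X)-\tau\}\big]+P\big[\hat g(e_j/\hat e_j-1)\{F_j(y\mid X)-\hat F_j(y\mid X)\}\big].$$

By the Cauchy–Schwarz inequality, the last term is $o_p(n^{-1/2})$ uniformly in $y$.

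Each of $\hat\phi_y$ and $\phi_y$ is a sum of a fixed number of terms. Each term is a bounded function multiplied by a $[0,1]$-valued function that is monotone in $y$. Their $L^2$ bracketing numbers are thus $O(\epsilon^{-2})$, with a nonrandom constant. Moreover, $\sup_yP(\hat\phi_y-\phi_y)^2=o_p(1)$. We apply the bracketing maximal inequality (van der Vaart, 1998, Lemma 19.34) in each fold and sum over folds. Uniformly in $y$, this gives

$$G_j(y)=\Gamma(y)+(P_n-P)\phi_y+o_p(n^{-1/2}),\qquad \Gamma(y)=P[\bar g\{F_j(y\mid X)-\tau\}].$$

The function $\Gamma$ is nondecreasing. Its zero $\bar q_j$ converges in probability to $q_j$. Near $q_j$, its derivative converges uniformly to a continuous function with value $f_j>0$ at $q_j$.

The class $\{\phi_y\}$ is Donsker. Hence, with probability arbitrarily close to one, $G_j$ has the sign of $y-\bar q_j$ outside an interval $\bar q_j\pm C/\sqrt n$. Inside this interval, asymptotic equicontinuity gives

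$$G_j(y)=f_j(y-\bar q_j)-P_n\psi_j+o_p(n^{-1/2}).$$

It follows that $\hat q_j-\bar q_j=P_n\psi_j/f_j+o_p(n^{-1/2})$.

The same argument applies to $n^{-1}\sum_i\hat g(X_i)\{F_j(y\mid X_i)-\tau\}$. Its zero is $\bar q_j+P_n\{g(t_j-\alpha)\}/f_j+o_p(n^{-1/2})$. Taking differences and applying the central limit theorem proves both statements. ∎

### S.5 Proofs of Theorem 2 and Corollary 3

For $u\ge0$ and $\lambda\ge0$,

$$\frac{u(g-u)}{p_j}-\lambda u\le\frac{(g-\lambda p_j)_+^2}{4p_j},$$

with equality at $u=(g-\lambda p_j)_+/2$, which lies in $[0,g]$. The mean of this maximizer moves continuously from $1/2$ to $0$ as $\lambda$ increases, so it equals $\alpha$ for some $\lambda$. Putting $u=gt$ in (1), we obtain

$$R^c(g)=\min_{\lambda\in[0,\infty)^J}\Phi(g,\lambda),\qquad \Phi(g,\lambda)=\alpha\sum_j\lambda_j+\sum_jE\left\{\frac{(g-\lambda_jp_j)_+^2}{4p_j}\right\}.$$

The set $\mathcal G$ is closed and convex in the Hilbert space with squared norm $E(g^2/h)=\sum_jE(g^2/p_j)$. The function $\Phi$ is jointly convex and continuous. Its sublevel sets are bounded, since the first term bounds $\lambda$ and $0\le g\le(g-\lambda_jp_j)_++\lambda_jp_j$. A minimizer therefore exists, and the first-order conditions are necessary and sufficient.

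The derivative in $\lambda_j$ is $\alpha-E(g-\lambda_jp_j)_+/2$. At a minimizer it vanishes if $\lambda_j>0$. If $\lambda_j=0$, it must be nonnegative and it equals $\alpha-1/2\le0$, so again it vanishes. This is the second condition in (5).

Let $W=\sum_j(g/p_j-\lambda_j)_+$ and $\kappa=E(gW)$. The condition just obtained implies that $\kappa>0$. The first-order condition in $g$ is $E(g'W)\ge\kappa$ for all $g'\in\mathcal G$. Taking $g'\propto h1_A$ for events $A$ shows that it is equivalent to $W\ge\kappa$ almost surely. This forces $g>0$, and then $E\{g(W-\kappa)\}=0$ gives $W=\kappa$.

Finally,

$$W=\max_S\sum_{j\in S}(g/p_j-\lambda_j),$$

where the empty set is allowed. So $W=\kappa>0$ is equivalent to the first condition in (5). This proves Theorem 2.

For $J=2$, (5) has the form stated in Corollary 3, with $b_j=(\kappa+\lambda_j)/(\kappa+\lambda_0+\lambda_1)$. For $g=g_O$,

$$W=\{(1-e)/H-\lambda_1\}_++(e/H-\lambda_0)_+ .$$

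Under (6), take $\lambda_j=(2\tau-1)/\Pr(Z=j)$. Neither term is then truncated, so $W$ is constant and (5) holds.

Conversely, suppose that $W=\kappa>0$ and that $e$ has no atoms. If one term vanishes, the other equals $\kappa$, which determines $e$. Both terms are therefore positive almost surely. The second condition in (5) then gives the same $\lambda_j$ as above, and (6) follows. ∎

### S.6 Proofs of Theorem 4 and Corollary 5

Since $f_j\ge\alpha$ and $E[g\{(1-2\alpha)t_j+\alpha^2\}]=\alpha(1-\alpha)$, every law in $\mathcal P$ satisfies

$$\alpha^2V^c(g)\le\alpha^2V^w(g)\le\alpha(1-\alpha)\sum_j\|g/p_j\|_\infty. \tag{14}$$

*Part (i).* We have $\min_j\mu_jp_j\le h$, so $g_M\in\mathcal G$ and $M\le H$. As $g_M/p_j\le\mu_j/M$, (14) gives the last inequality in (7). The two middle inequalities are immediate.

For the first inequality, let $\chi=(\chi_j)$ range over functions of $X$ with values in the probability simplex. This set is convex and weak-$*$ compact. The minimax theorem (Sion, 1958) gives

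$$M=\max_\mu\min_\chi\sum_j\mu_jE(\chi_jp_j)=\min_\chi\max_jE(\chi_jp_j).$$

Choose $\chi$ with $E(\chi_jp_j)\le M$ for all $j$. In the binary case, (10) provides such a $\chi$ and shows that $(c,1-c)$ is a maximizing $\mu$.

For $K>1$, consider the law in $\mathcal P$ given by

$$1-F_j(y\mid x)=\chi_j(x)\exp(-y)+\{1-\chi_j(x)\}\exp(-Ky),\qquad y\ge0 .$$

This law does not depend on $g$. For any $g\in\mathcal G$, put $\beta_j=E(g\chi_j)$ and $s_j=\exp(-q_j)$. Then $\sum_j\beta_j=1$ and

$$\alpha=\beta_js_j+(1-\beta_j)s_j^K,\qquad f_j=\beta_js_j+K(1-\beta_j)s_j^K .$$

Concavity gives $t_j(1-t_j)\ge\chi_js_j(1-s_j)$. The Cauchy–Schwarz inequality gives $E(g^2\chi_j/p_j)\ge\beta_j^2/M$. The $j$th term of $\alpha^2V^c(g)$ is therefore at least

$$(\alpha/f_j)^2\,\beta_js_j(\beta_j-\beta_js_j)/M .$$

Fix $\epsilon>0$. If $\beta_j\ge\alpha+\epsilon$, then $s_j\le\alpha/(\alpha+\epsilon)<1$. Hence $\beta_js_j$ and $f_j$ both tend to $\alpha$ as $K\to\infty$, uniformly over such $g$. For large $K$, the $j$th term is then at least $\alpha(\beta_j-\alpha-\epsilon)/M$. The same bound is trivial if $\beta_j<\alpha+\epsilon$. Summing over $j$ and letting $\epsilon\to0$ proves (7).

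*Part (ii).* The upper limit follows from (14). For the lower limit, take $0<w<\|g/p_j\|_\infty$, $A=\{g/p_j>w\}$ and $\beta=E(g1_A)>0$. For $\alpha<\beta$, the choice $t=(\alpha/\beta)1_A$ makes the $j$th term of (1) at least $w\alpha(1-\alpha/\beta)$. Divide by $\alpha$, let $\alpha\to0$, and then let $w$ increase.

Now let $g$ be minimax, with constants as in (5). Put $U=\sum_jE\{(g-\lambda_jp_j)_+^2/(4p_j)\}$. By S.5 and (7),

$$R^c(g)=\alpha\sum_j\lambda_j+U\le\alpha/M,\qquad \kappa=E(gW)=2\alpha\sum_j\lambda_j+4U .$$

Thus $\sum_j\lambda_j\le1/M$ and $\kappa\le4\alpha/M$. From (5),

$$\min_j\lambda_jp_j\le g\le\min_j(\lambda_j+\kappa)p_j .$$

Any limit point $\lambda^\circ$ of $\lambda$ as $\alpha\to0$ therefore satisfies $E(\min_j\lambda_j^\circ p_j)\ge1$ and $\sum_j\lambda_j^\circ\le1/M$. By the definition of $M$ and the uniqueness of $\mu$, we have $\lambda^\circ=\mu/M$. The $p_j$ are bounded, so the last display gives $\|g-g_M\|_\infty\to0$.

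*Part (iii).* Taking $t\equiv\alpha$ in (1) shows that $R^c(g)\ge\alpha(1-\alpha)/H$ for all $g$. Since $h\le p_j$, (14) gives $R^c(g_O)\le J\alpha(1-\alpha)/H$. The limit of the ratio follows from (i) and (ii).

For sharpness, we may take $a_j=1$. Consider a design with $J+1$ strata. One stratum has probability $1-\epsilon$ and $e_j=1/J$ for all $j$. Each of the other $J$ strata has probability $\epsilon/J$; in the $k$th of them, $e_k=\epsilon$ and the remaining scores are equal. Then

$$(1-\epsilon)/J^2\le M\le H\le1/J^2,$$

and $\|h/p_k\|_\infty\to1$ for every $k$ as $\epsilon\to0$. The limit in (iii) therefore tends to $J$.

*Corollary 5.* The first claim follows from (7) and $V\ge V^c$, since $(1-\alpha)/(1-2\alpha)=\tau/(2\tau-1)$. For the second, $R(g)$ lies between $R^c(g)$ and the right side of (14). The proof of (iii) therefore applies to $R$ without change. ∎

### S.7 Derivation of (8)

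Let $v=\min(e,1-e)$, $u_j=gt_j$ and $\bar u=g\bar t$. Since $u_0+u_1\ge v\bar u/h$, for every $\lambda\ge0$ we have

$$\frac{\bar u(g-\bar u)}h-\lambda(u_0+u_1)\le\frac{(g-\lambda v)_+^2}{4h}.$$

Equality holds when $\bar u=(g-\lambda v)_+/2$ and only the locally rarer exposure level has exceedances. This choice is feasible because $\bar t\le1/2$. For uniform $e$ and $g$ symmetric about $1/2$, it follows that

$$R(g)=2\alpha\lambda+\int_0^{1/2}\frac{(g-\lambda e)_+^2}{2e(1-e)}\,de\quad\text{whenever}\quad\alpha=\int_0^{1/2}\frac{(g-\lambda e)_+}{2(1-e)}\,de .$$

On $(0,1/2)$, we have $g_M=4e$ and $g_O=6e(1-e)$. Evaluating the integrals, with $\lambda=6(1-s)$ for $g_O$, gives (8). At the median, $R(g_M)=E(g_M^2/h)/4=8(\log2-1/2)$. ∎
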